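# Minimum-Buffered Routing Has Tight Approximation Factors 2 for Buffers and 3 for Inverters at Every Fixed Ratio $C_U/C_b>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-buffered routing problem (MBRP) asks for a rectilinear routing tree with the fewest stages, built from one buffer type of input capacitance $C_b$, in which no driver has load above $C_U$. Alpert, Kahng, Liu, Măndoiu and Zelikovsky obtained the approximation factor $2(1+\varepsilon)\bigl(1+\frac{1}{C_U/C_b-2}\bigr)$ for non-inverting buffers and twice this factor for inverters. They proved a lower bound of 2 and left the gap for inverters open. This paper determines both factors when $C_b\le(\frac12-\beta)C_U$ for a fixed $\beta>0$. Under this assumption:

- For non-inverting buffers, we give a polynomial-time algorithm with factor exactly 2, which matches the known lower bound.
- For inverters, we give a polynomial-time algorithm with factor 3 and prove that any smaller factor is NP-hard. For any fixed $\varepsilon>0$, the factor can be reduced to $8/3+\varepsilon$ on nets that need at least two stages.

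For non-inverting buffers we also obtain $(2-\gamma)\,\mathrm{OPT}+O(1)$ stages, where $\gamma>0$ is an absolute constant. This last result needs only $C_U>2C_b$.

## I. Introduction

A gate that drives too much capacitance produces slow transitions, so large nets must be buffered even when they are not timing-critical. Alpert et al. [1] formalized the task of doing this with few buffers as follows.

**Minimum-Buffered Routing Problem (MBRP):** Connect a source to given sinks in the rectilinear plane, using copies of one buffer type, so that every driver has load at most $C_U$ and every sink receives its required polarity. Minimize the number of drivers.

The algorithms of [1] insert buffers into a nearly minimum Steiner tree. Their guarantees exceed 2 for non-inverting buffers and 4 for inverters, and they grow without bound as $C_U/C_b$ approaches 2. For $C_U=3C_b$ they are $4+\varepsilon$ and $8+\varepsilon$. We show that at every fixed ratio $C_U/C_b>2$ the best possible factors are 2 and 3, unless P = NP.

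### A. Previous Work

The related work falls into three groups.

**Buffering under a load bound.** Tellez and Sarrafzadeh [11] gave an optimal non-inverting buffering of a tree that is already routed. Alpert et al. [1] solved the routed case for both buffer types, building on the tree partitioning algorithm of Kundu and Misra [7]. For simultaneous routing and buffering they proved the guarantees above and the hardness of the factor $2-\varepsilon$, and they asked for the right factor for inverters. We know of no later improvement of these bounds. *Our algorithms do not keep the Steiner tree fixed, and they also use the structure of an optimum beyond its total capacitance.*

**Covering by trees of bounded load.** Maßberg and Vygen [8] gave a 4.1-approximation for sink clustering with wire and opening costs. Rockel-Wolff [10] gave a 3-approximation for a spanning-tree variant, and Khani and Salavatipour [6] gave a 2.5-approximation for bounded tree cover. *These results hold in general metrics, but the trees need not drive one another and have no polarity.*

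**Geometric approximation schemes.** We use Arora's scheme for Steiner trees [2], as does [1]. Our Lemma 2 adapts his portal method to a constant number of trees with separate budgets. Monroe and Mount [9] made such an adaptation for a constant number of tours. We also use the shifted grids of Hochbaum and Maass [5] and the standard next-fit argument from bin packing. *The additional difficulty here is to meet the load bound exactly and to lose no $\varepsilon$ in the factor.*

### B. Our Contributions

Let OPT be the minimum number of stages. All our algorithms are deterministic.

- For non-inverting buffers and any $C_U>2C_b$, we find a tree with at most $(2-\gamma)\mathrm{OPT}+O(1)$ stages, for an absolute constant $\gamma>0$ (Theorem 3). If $C_b\le(\frac12-\beta)C_U$ for a fixed $\beta>0$, we find one with at most $2\,\mathrm{OPT}$ stages (Corollary 1).
- For inverters, under the same assumption on $\beta$ and for any fixed $\varepsilon>0$, we find a tree with at most $\max\{3,(8/3+\varepsilon)\mathrm{OPT}\}$ stages (Corollary 2).
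- For inverters and every fixed rational $C_b/C_U<1/2$, we prove that the factor $3-\varepsilon$ is NP-hard (Theorem 2). Together with Corollary 2, this answers the question of [1] for every fixed ratio.

Running times are polynomial in the input length and in OPT. The dependence on OPT is needed to list the buffers. The degrees of the polynomials are large and may depend on $\beta$ and $\varepsilon$.

### C. Organization of the Paper

Section II gives the model and basic tools. Section III treats nets whose optimum is bounded by a constant. Section IV proves the hardness result and the guarantees for arbitrary nets. Section V lists open questions.

## II. Problem Formulation

We use the model of [1]. A net consists of a source $r$ and $n$ sinks, together called *terminals*. Sink $s$ has capacitance $c_s\le C_U$, and all data are rational. Distances are rectilinear, wires may overlap, and several buffers may occupy one point.

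The buffers divide a routing tree into *stages*. The *load* of a stage is the total capacitance of its wires, its sinks, and the buffer inputs that it drives. A tree is *feasible* if all loads are at most $C_U$. For inverters, the stages must in addition carry signs such that adjacent stages have opposite signs and each sink lies in a stage of its own polarity. The cost of a tree is its number of stages.

We scale so that $C_U=1$ and a unit of wire has capacitance 1, and we write

$$b=C_b<\tfrac12,\qquad u=1-b>\tfrac12 .$$

Every stage of a feasible tree then has diameter at most 1.

### Pins

View a buffer as two coincident *pins*, one in each of its two stages, and view the source as an unpaired pin. The *weight* of a piece of wiring is its length, plus the capacitance of its sinks, plus $b$ for each of its pins.

The load of a stage is its weight minus $b$, whichever pin drives it. Hence we may assemble stages into a tree without regard to direction, and orient the tree afterwards from its one unpaired pin.

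The loads of a feasible tree with $N$ stages sum to at most $N$, and they include $N-1$ buffer inputs. This gives the bound of [1]:

$$\text{total wire length}+\sum_s c_s\le uN+b. \tag{1}$$

*Lemma 1:* For either buffer type, two feasible trees that contain points at distance $d$ can be merged into one feasible tree, with the source of the first, by adding at most $d/u+9$ stages.

*Proof:* Each of the two points is within distance 1 of a pin of its own tree. At each of these two pins, insert two stages of length zero in series. This preserves all signs.

Give one inserted stage on each side a third pin, so that its load is $2b\le1$. Connect the two new pins by a chain of $\lceil(d+2)/u\rceil\le d/u+5$ stages, each with two pins and length at most $u$. The two inserted stages on a side have opposite signs, so the choice between them can match the parity of the chain. Finally, delete the source pin of the second tree. ∎

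In particular, we can move the source to any point of a tree with $O(1)$ extra stages, by merging the tree into a one-stage tree at that point.

### Known Results

We use the following three facts. Each construction takes polynomial time.

- **(F1)** For fixed $\varepsilon>0$, a rectilinear Steiner tree of length at most $1+\varepsilon$ times the minimum can be computed [2].
- **(F2)** A tree without pins whose sinks have capacitance at most $t$ can be cut into edge-disjoint subtrees of weight at most $t$, all but one of which have weight at least $t/2$. This is [1, Lemma 3] with $C_b=0$.
- **(F3)** Any $m$ points in a square of side $\Lambda$ lie on a path of length $O(\Lambda\sqrt m)$ [3].

## III. Algorithms for Nets with Few Stages

*Theorem 1:* Fix $\beta>0$ and an integer $K$, and assume $b\le\frac12-\beta$. There is a polynomial-time algorithm that returns a feasible tree or reports failure, and that does not fail if $\mathrm{OPT}\le K$. In that case its tree has at most $2\,\mathrm{OPT}$ stages for non-inverting buffers, and at most $\max\{3,\frac52\mathrm{OPT}\}$ stages for inverters.

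We may assume $\beta\le1/4$, and we put $\delta=\beta/3$. Call a tree *relaxed* if it meets the polarity constraints and has all loads at most $1+\delta$. The theorem follows from Lemma 2, which finds a relaxed tree, and Lemma 4, which repairs it.

### A. Finding a Relaxed Tree

*Lemma 2:* If $\mathrm{OPT}\le K$, a relaxed tree with at most OPT stages can be found in polynomial time.

*Proof:* **Rounding.** Let $h=\delta/(10(n+K))$ and take the grid of spacing $h$ through $r$. Move all sinks and buffers of an optimum to their nearest grid points, and round sink capacitances down to multiples of $h$. Each load grows by at most $\delta/10$. Each stage may now be taken to run along grid edges, by Hanan's theorem that a minimum rectilinear Steiner tree lies on the horizontal and vertical lines through its terminals.

The optimum lies within distance $K$ of $r$. Thus the grid points can be indexed by $\{0,\dots,M-1\}^2$, with $M=2^t=O(K/h)$. We enumerate the number $k\le K$ of stages in increasing order. We also enumerate the tree formed by the stages, their signs, and the grid positions of the buffers.

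**Portals.** Let $m$ be the least power of two with $m\ge40K(t+1)/\delta$, and put $s_i=\max\{1,2^i/m\}$. Add a uniformly random $a\in\{0,\dots,M-1\}$ to both indices, and work in the grid $\{0,\dots,2M-1\}^2$.

A horizontal edge between columns $x-1$ and $x$ has *rank* $i$ if $2^i$ is the largest power of two dividing $x$. Keep this edge only if its row is congruent to $0$ or $-1$ modulo $s_i$. Treat vertical edges symmetrically, and call the resulting plane graph $G$.

A deleted horizontal edge of rank $i$ has a detour in $G$: go down column $x-1$ to the nearest row divisible by $s_i$, cross, and return along column $x$. The vertical edges used have ranks $j<i$. They are present because $s_j$ divides $x$. The detour adds at most $2\cdot2^i/m$ edges. Vertical edges have symmetric detours.

An edge has rank $i$ with probability at most $2^{-i}$, and its rank is at most $t$. The rounded stages have total length at most $2K$. Hence their detours have expected total extra length at most $4K(t+1)/m\le\delta/10$. For some $a$, therefore, all stages are connected subgraphs of $G$ with rounded load at most $1+\delta/5$. We try every $a$.

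**Dynamic program.** At most $8m$ edges of $G$ leave any dyadic square $Q$. A partial solution in $Q$ assigns the sinks of $Q$ to stages of the correct sign. For each stage it also chooses a subgraph in $Q$, with some leaving edges, that contains the stage's sinks and pins in $Q$. For each stage we record:

- the leaving edges and their partition by connectivity inside $Q$;
- the rounded weight excluding pins, with each edge counted at its lower or left end;
- whether there is a component with no leaving edge, which is allowed only if it is the entire stage.

Since $G$ is plane, the partitions are noncrossing. So there are only $(2^{O(m)}/h)^{O(K)}$ records, which is polynomial because $m=O(\log n)$.

For a single grid point, we find all attainable records by trying the incident edges and assigning the sinks at that point one at a time. For a larger square, we combine records of its four quarters that agree on their shared edges. At the top we accept a record in which every stage is connected and has rounded load at most $1+\delta/5$.

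Take a spanning tree of each stage and restore the true positions and capacitances of the sinks. This adds at most $2nh\le\delta/5$ to each load. ∎

### B. Removing the Overload

*Lemma 3:* Let $D$ be a stage of load at most $1+\delta$, and let $p$ be any of its pins. Then $D$ can be cut at a point $q$ within distance $\delta$ of $p$ into two trees. One tree, $D'$, has weight at most 1. The other, $D''$, contains $p$ and has load at most $\frac12+2\delta$.

*Proof:* Root $D$ at $p$. Using edges of length zero, make it binary, with all sinks and all other pins as leaves. Walk down from $p$, always entering the heavier branch. Stop as soon as the subtree $D'$ ahead has weight at most 1. This must happen, because every leaf has weight at most 1.

If the walk stops at once or inside a wire, the weight left behind, apart from $p$, is at most $\delta$. Otherwise it stops on entering a branch. Just before that step, less than $\delta$ had been left behind, and the step leaves behind a branch of weight at most $(1+\delta)/2$. Both claims follow. ∎

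Thus $D'$ becomes a feasible stage when it is given a pin at $q$. Since $\frac12+3\delta+b\le1$, the stage $D''$ can take one more pin and $\delta$ more wire.

*Lemma 4:* A relaxed tree with $k$ stages can be made feasible with at most $2k$ stages for non-inverting buffers, and with at most $\max\{3,5k/2\}$ stages for inverters.

*Proof:* For non-inverting buffers, split every stage by Lemma 3 and put a buffer between $D'$ and $D''$ at $q$.

For inverters we use three operations. Each keeps all existing pins in place and respects the signs.

1. *One stage becomes three.* Split $D$, and join $D'$ to $D''$ through a stage of length zero and opposite sign at $q$.
2. *Two adjacent stages $U,V$ become four.* Split both at their common buffer, which then joins $U''$ to $V''$. Extend $V''$ by at most $\delta$ to the cut point of $U$, and join it there to $U'$. Join $U''$ to $V'$ in the same way.
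3. *Two neighbors $U_1,U_2$ of a stage $V$ become five, provided that their buffers to $V$ are within distance $\frac23+\delta-2b$.* Split each $U_i$ at that buffer. Add a stage with the sign of $V$ that connects the two cut points, and join it to $U_1''$, $U_1'$ and $U_2'$. Its load is at most $\frac23+3\delta\le1$.

If $k=1$, apply operation 1. Otherwise, partition the tree of stages into stars with at least two nodes each, by taking a minimal edge cover.

In a star with center $V$, reserve one neighbor for operation 2 with $V$. Suppose that at least three other neighbors in the star are still untreated. Then $V$ has at least four pins, so its wire has length at most $1+\delta-3b$. Among three points on a tree, some two are at distance at most two thirds of its length. So operation 3 applies to two of these neighbors.

Repeat this until $i\le2$ unreserved neighbors remain, and apply operation 1 to them. If operation 3 was used $j$ times, the $2+2j+i$ stages of the star become

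$$4+5j+3i\le\tfrac52(2+2j+i)$$

stages. They form a subtree, so the whole structure is again a tree. ∎

## IV. Approximating MBRP

Throughout this section, $N=\mathrm{OPT}$. In view of Theorem 1, it remains to achieve factors strictly below 2 and 3 up to additive constants. We first show that 2 and 3 are the right targets.

### A. Approximation Complexity of MBRP

*Theorem 2:* Fix a rational $b\in[0,\frac12)$ and $\varepsilon>0$. It is NP-hard to approximate MBRP within a factor of $3-\varepsilon$ for inverters, and within a factor of $2-\varepsilon$ for non-inverting buffers.

The second statement and the reduction are from [1], where $b=0$. We add a parity argument.

*Proof:* It is NP-hard to decide whether given points have a rectilinear Steiner tree of length at most 1 [4]. We may assume that the points have diameter at most 1. Put a positive sink of capacitance zero at every point, and put the source at one of the points. Then $N=O(n)$, and $N=1$ exactly when the required Steiner tree exists.

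For inverters, the two stages of a two-stage tree have opposite signs. One of them therefore contains all the sinks, and its wire is a Steiner tree of length at most 1. So $N\ne1$ implies $N\ge3$. ∎

### B. Approximating MBRP with a Single Non-Inverting Buffer Type

*Theorem 3:* There are absolute constants $\gamma>0$ and $C$, and a polynomial-time algorithm, such that for every $b<\frac12$ the algorithm returns a feasible non-inverting tree with at most $(2-\gamma)N+C$ stages.

The algorithm takes the best of three constructions, all based on buffering a walk. An *item* is a sink, a pin, or a tree carrying sinks, of weight at most 1, attached at a point of the walk.

*Lemma 5:* Given a walk of length $\ell$ with items of total weight $Z$, we can construct a feasible tree that contains the walk and the items, has its source at the start of the walk, and has at most $1+(\ell+2Z)/u$ stages. If every item has weight at most $1/8$, then $1+\frac43(\ell+Z)/u$ stages suffice.

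*Proof:* An item of weight $z>(1+b)/2$ becomes a stage of its own and is replaced by a pin of weight $b$. This is within the claimed bound, since $u+2b<2z$. Set aside the items with $u<z\le(1+b)/2$. All remaining items have weight at most $u$.

Follow the walk and form a chain of stages. Each stage has a pin at either end and takes at most $u$ further weight in wire and items. Close a stage when it is full or when the next item does not fit.

For every stage but the last, the weight taken plus the weight of the refused item, if any, is at least $u$. Each item is refused at most once. This gives the first bound for the items packed so far. If all items weigh at most $1/8\le u/4$, every stage but the last takes at least $3u/4$, which gives the second bound.

Each item set aside is within distance $u/2$ of an end pin of some chain stage. Extend the item to that position. Its weight is then at most $(1+b)/2+u/2=1$, so it can form a stage. Drive it from a three-pin stage of length zero, inserted into the chain at that position. This costs $2<2z/u$ stages. Finally, delete the unused pin at the end of the walk. ∎

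**Remark.** Apply Lemma 5 to an Euler tour of a doubled $\alpha$-approximate Steiner tree. By (1), this gives at most $2\alpha N+2\alpha+1$ stages for every $b<\frac12$. So this simple procedure already removes the term $1/(C_U/C_b-2)$ from the factor of [1], at an additive cost.

Call a sink *heavy* if $c_s>1/8$, and let $H$ be the total capacitance of the heavy sinks. A *unit* is a set $Y$ of heavy sinks that can be driven, from the position of one of its members, by a feasible tree with $j\le3$ stages such that

$$2\sum_{s\in Y}c_s\ge ju+2b+\tfrac14. \tag{2}$$

A unit has at most 21 sinks. We can list all units, since testing one set takes a bounded number of linear programs of bounded size, one for each topology.

> **Algorithm 1**
>
> **Input:** A net, a non-inverting buffer type, and a constant $\varepsilon\in(0,1)$.
> **Output:** A feasible tree.
>
> 1. Compute a $(1+\varepsilon)$-approximate Steiner tree $T$ of the terminals.
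> 2. Compute a maximal family $\mathcal U$ of disjoint units.
> 3. Build the three trees of Lemma 6 and return the one with the fewest stages.

Let $W$ be the length of $T$ plus $\sum_s c_s$. By (1),

$$W\le uN+\varepsilon N+1. \tag{3}$$

Let $\nu$ be the number of squares of the unit grid that $T$ meets.

*Lemma 6:* We can construct feasible trees with $A_1,A_2,A_3$ stages such that

$$
\begin{aligned}
uA_1&\le 2W-|\mathcal U|/4+O(1),\\
uA_2&\le 2W-\nu/c_0+O(1),\\
uA_3&\le \tfrac23H+\tfrac43W+O\bigl(\nu+\sqrt{\nu(W+1)}\bigr).
\end{aligned}
$$

Here $c_0$ and all implied constants are absolute.

*Proof:* **First tree.** Drive each unit of $\mathcal U$ by its own $j$ stages, and replace its sinks by one pin at the source of those stages. Apply Lemma 5 to an Euler tour of the doubled tree $T$, starting at $r$. By (2), each unit lowers the bound on $uA_1$ by at least $1/4$.

**Second tree.** Take a point of $T$ in each of the $\nu$ squares. Select a maximal subset of these points with pairwise distances greater than 22. It has $\nu'\ge\nu/c_0$ points. If $\nu'=1$, use the first tree.

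Otherwise, each selected point starts a path of length 11 in $T$, and these paths are disjoint. Double $T$ and remove one copy of each path. The resulting graph is connected and has $2\nu'$ odd vertices, so it decomposes into $\nu'$ trails.

Assign each sink to a trail through it and apply Lemma 5 to each trail. Merge the resulting trees at points where trails meet, and move the source to $r$. By Lemma 1,

$$uA_2\le2W-11\nu'+10\nu'+O(1).$$

**Third tree.** Remove the heavy sinks from $T$, keeping all wires. Cut what remains by (F2) with $t=1/8$. The pieces have total weight $W-H$. The pieces and the heavy sinks together form at most $16W+1$ items.

Choose an attachment point on each item. These points lie in the $\nu$ squares, whose union is connected. Visit the squares in depth-first order and use (F3) inside each square. By the Cauchy–Schwarz inequality, this gives a walk through all the points of length $\ell=O(\nu+\sqrt{\nu(W+1)})$.

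Use one copy of the walk for the heavy sinks, with the first bound of Lemma 5. Use another copy for the pieces, with the second bound. Merging the two trees and moving the source gives

$$uA_3\le2H+\tfrac43(W-H)+O(\ell+1).\qquad∎$$

The third tree is good when $\nu$ is small and $H$ is well below $uN$. The next lemma handles the case in which $H$ is close to $uN$. Put $\Delta=uN+b-H$.

*Lemma 7:* If $\Delta\le N/288$, then $|\mathcal U|\ge N/252$.

*Proof:* Fix an optimum. Define the *slack* of a stage as 1 minus the capacitance of its heavy sinks and of the buffers it drives. The slacks are nonnegative and sum to $\Delta$. Call a stage *tight* if its slack is at most $1/24$. At most $24\Delta\le N/12$ stages are not tight.

Call a set of stages a *block* if it is a single childless stage, or three consecutive stages that each have exactly one child.

The heavy sinks of a block of tight stages form a unit. Indeed, the top stage contains a heavy sink, and we may move its driving pin to that sink. For a childless stage, the left side of (2) is at least $23/12\ge u+2b+\frac14$. For three stages it is at least $6u-\frac14\ge3u+2b+\frac14$, because $3u-2b\ge\frac12$.

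Suppose that there are $k$ childless stages. Fewer than $k$ stages have two or more children. So at least $N-2k$ stages have exactly one child, and they form at most $2k$ paths. These paths contain at least $(N-6k)/3$ disjoint triples. The number of disjoint blocks is therefore at least

$$\max\{k,\;N/3-k\}\ge N/6.$$

At least $N/12$ of these blocks contain only tight stages, and they give disjoint units. By maximality, each of these units meets a member of $\mathcal U$. Each member of $\mathcal U$ meets at most 21 of them. ∎

*Proof of Theorem 3:* Since $W\le3N$, there is an absolute constant $\kappa>0$ such that the last term in the bound on $uA_3$ is at most $N/864$ whenever $\nu\le\kappa N$. Put

$$\gamma=\tfrac12\min\{1/1008,\ \kappa/c_0\},\qquad \varepsilon=\gamma/2.$$

We show that one of the three trees has a number $A$ of stages satisfying

$$uA\le2uN+2\varepsilon N-2\gamma N+O(1).$$

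- If $\Delta\le N/288$, the first tree does, by (3) and Lemma 7.
- If $\nu>\kappa N$, the second tree does, by (3).
- Otherwise $H<uN+1-N/288$. Then $\frac23H+\frac43W\le2uN-N/432+2\varepsilon N+O(1)$, and the third tree does.

Dividing by $u\in(\frac12,1]$ gives $A\le(2-\gamma)N+O(1)$. ∎

Now also run the algorithm of Theorem 1 with $K=\lceil C/\gamma\rceil$, and keep the better tree. This gives:

*Corollary 1:* For every fixed $\beta>0$, MBRP with a single non-inverting buffer type and $C_b\le(\frac12-\beta)C_U$ has a polynomial-time 2-approximation algorithm.

### C. Approximating MBRP with a Single Inverting Buffer Type

*Theorem 4:* Fix $\beta,\varepsilon>0$, and assume $b\le\frac12-\beta$. A feasible inverting tree with at most $(8/3+\varepsilon)N+O_\varepsilon(1)$ stages can be found in polynomial time.

It suffices to take $\varepsilon\le\min\{\beta,1/6\}$ and prove the factor $8/3+O(\varepsilon)$, with an absolute implied constant. We first treat nets of bounded extent.

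*Lemma 8:* Fix $\Lambda$. If all terminals lie in a square of side $\Lambda$, a feasible inverting tree with at most $(8/3+6\varepsilon)N+1$ stages can be found in polynomial time.

*Proof:* Compute a $(1+\varepsilon)$-approximate Steiner tree for the sinks of each polarity. We may assume that both trees lie in the square.

The positive sinks are connected by the stages of an optimum that contain them, together with a path through one sink of each such stage. The same holds for the negative sinks, using different stages. By (1) and (F3), our two trees have total weight

$$W\le(1+\varepsilon)\bigl(uN+O(\Lambda\sqrt N+1)\bigr).$$

Cut them by (F2) with $t=1$ into at most $2W+2$ pieces. Give each piece a pin, which makes it a feasible stage.

Let $f$ be the largest integer at most 4 with $fb\le1-\varepsilon$. Then $f\ge2$, and

$$\frac{2uf}{f-1}\le\frac83+2\varepsilon. \tag{4}$$

This is immediate for $f=4$. For $f=2$ and $f=3$ it follows from $b>(1-\varepsilon)/(f+1)$.

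Divide the square into $O_{\Lambda,\varepsilon}(1)$ subsquares of side at most $\varepsilon/4$. Consider the $m$ pieces of one sign whose pins lie in one subsquare. Drive them in batches of at most $f$ by new stages of the opposite sign, each with its driving pin at the center of the subsquare. Each new stage has load at most $fb+\varepsilon\le1$.

Repeat this on the new stages, level by level, until one stage remains. The resulting tree has at most $mf/(f-1)+O(\log(m+1))$ stages.

Merge all these trees and the source by Lemma 1. By (4), the total is at most $(8/3+5\varepsilon)N+O_{\Lambda,\varepsilon}(\sqrt N)$. This is at most $(8/3+6\varepsilon)N$ once $N$ exceeds a constant $K=K(\Lambda,\varepsilon)$. For $N\le K$, Theorem 1 gives $\max\{3,5N/2\}\le8N/3+1$ stages. We run both algorithms and keep the better tree. ∎

For a general net, choose an integer $R_0$ with $\sum_{R=1}^{R_0}1/R\ge1/\varepsilon$, and let $\Lambda=\lceil R_0^2/\varepsilon\rceil$.

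> **Algorithm 2**
>
> **Input:** A net with sink polarities and an inverting buffer type.
> **Output:** A feasible tree.
>
> For each $R\in\{1,\dots,R_0\}$ and each $a\in\{0,\dots,\Lambda-1\}$:
>
> 1. Divide the plane into half-open cells by the lines $x\equiv a$ and $y\equiv a\pmod\Lambda$.
> 2. Link two terminals if they lie in the same cell and are within distance $2R+1$. Call the connected components *groups*.
> 3. Apply Lemma 8 to the sinks of each group, with a source at one of its terminals. Use $r$ as the source in its own group.
> 4. Compute a minimum spanning tree on the groups, where the distance between two groups is the least distance between their terminals. Merge the trees from Step 3 along its edges by Lemma 1, keeping the source $r$.
>
> Return the best tree found.

*Proof of Theorem 4:* Fix an optimum. A stage is *near* a group if some point of the stage is within distance $R$ of a terminal of the group. We distinguish three kinds of stages.

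- A stage is *far* if it is near no group.
- A stage is *inner* if it is near exactly one group and all its points are within distance $R$ of that group.
- Every other stage is a *border* stage.

Let $N_{\rm far}$, $N_{\rm in}$ and $B$ count these three kinds.

Two terminals within distance $R$ of one stage are within distance $2R+1\le\Lambda$ of each other. So distinct groups near one stage lie in distinct cells, and a stage is near at most four groups.

**Choice of $R$ and $a$.** Let $n_R$ count the stages that contain both a point within distance $R$ of the terminal set and a point farther away. A stage has diameter at most 1, so it is counted for at most one integer $R$. Thus $\sum_R n_R\le N$, and some $R\le R_0$ has $Rn_R\le\varepsilon N$. Fix this $R$.

A border stage not counted by $n_R$ is near two groups. A grid line then meets the bounding box of the stage enlarged by $R$ on each side. This happens for at most $4R+4\le8R$ values of $a$. Hence some $a$ gives $B\le n_R+8RN/\Lambda$, and so

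$$RB\le9\varepsilon N. \tag{5}$$

We analyze this choice of $R$ and $a$.

**Cost of the groups.** For a group $\Gamma$, keep the stages near $\Gamma$ and delete from them all sinks outside $\Gamma$. These stages form a forest of feasible trees that contains all terminals of $\Gamma$.

The top stage of each tree is either the source stage or has a parent that is not near $\Gamma$. In the latter case its driving pin is farther than $R$ from $\Gamma$, so it is a border stage. Over all groups there are therefore at most $4(B+1)$ trees. In particular, there are at most $4(B+1)$ groups.

Every tree of the forest is within distance $R$ of a terminal of $\Gamma$, and $\Gamma$ is connected by links of length at most $2R+1$. Thus Lemma 1 merges the forest at a cost of $O(R)$ stages per tree. Writing $\mathrm{OPT}(\Gamma)$ for the optimum of the instance in Step 3, we get

$$\sum_\Gamma\mathrm{OPT}(\Gamma)\le N_{\rm in}+O(R(B+1)). \tag{6}$$

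**Cost of connecting the groups.** The source stage is not far, and no far stage is adjacent to an inner stage. So every far stage has a parent that is far or border.

The buffers driven by border stages have total capacitance at most $B$. Hence the buffers driven by far stages have total capacitance at least $bN_{\rm far}-B$. It follows that the far stages contain at most $uN_{\rm far}+B$ wire.

Take the wires of all far and border stages. Connect each border stage to every group near it by a wire of length at most $R$, and contract each group to one vertex.

The resulting graph is connected and contains all groups. To see this, map each inner stage to its group, and note that every neighbor of that stage is either inner for the same group or a border stage near it. The graph has length at most $uN_{\rm far}+O(RB)$.

Doubling this graph gives a closed walk through all groups. Each portion of the walk between consecutive visits to groups is at least as long as the distance between those groups. So the spanning tree in Step 4 has length at most $2uN_{\rm far}+O(RB)$. By Lemma 1, Step 4 adds at most

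$$2N_{\rm far}+O(R(B+1)) \tag{7}$$

stages.

Lemma 8 and the bounds (5)–(7) show that the total number of stages is at most

$$(8/3+6\varepsilon)N_{\rm in}+2N_{\rm far}+O(R(B+1))\le(8/3+O(\varepsilon))N+O(R_0).$$

The algorithm tries a constant number of pairs $(R,a)$, and each takes polynomial time. ∎

Apply Theorem 4 with $\varepsilon/2$. Also apply Theorem 1, with $K$ so large that the additive term of Theorem 4 is at most $\varepsilon K/2$. Keeping the better tree gives:

*Corollary 2:* For all fixed $\beta,\varepsilon>0$, MBRP with a single inverting buffer type and $C_b\le(\frac12-\beta)C_U$ has a polynomial-time algorithm that uses at most $\max\{3,(8/3+\varepsilon)\mathrm{OPT}\}$ stages. In particular, it has a polynomial-time 3-approximation algorithm.

By Theorem 2, neither the factor 2 in Corollary 1 nor the factor 3 in Corollary 2 can be lowered unless P = NP.

## V. Conclusions and Future Research

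For every fixed ratio $C_U/C_b>2$, and unless P = NP, the best polynomial-time approximation factor for MBRP is 2 with a non-inverting buffer type and 3 with an inverting one. Both lower bounds come from nets with a small optimum, and both factors can be beaten when the optimum is large.

Three questions remain. First, the best asymptotic factors are unknown. Our constant $\gamma$ is very small, and we have no matching lower bound for $8/3$. Second, Corollaries 1 and 2 do not cover inputs in which $C_U/C_b$ tends to 2 with the input size, although Theorem 3 does. Third, we have not implemented the algorithms, and their exponents are too large for practical use. It would be useful to reach the same factors in nearly linear time.
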